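# A Nash Theorem for Neural Networks, or: Every Game Has a Pure Equilibrium That Survives Partial Retraining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Games between neural networks need not have a pure equilibrium. For a class of zero-sum games, Gidel et al. (2021) proved a substitute: there are networks with $P$ parameters that no network with about $\sqrt P$ parameters can exploit. This does not prevent a player from improving the network it is actually playing. We prove that *every* game with bounded payoffs and finite-precision observations and actions has an equilibrium that does prevent this. It consists of one standard ReLU network per player, with $P$ nonzero parameters, and no player gains more than $\epsilon$ by arbitrarily retraining any sub-network with about $\sqrt P$ parameters. The number of players is arbitrary. No convexity, smoothness or zero-sum structure is needed, and neither is private randomness. The exponent $1/2$ is optimal for every fixed number $L\ge2$ of hidden layers. In one-shot games with a fixed number of players and actions, a constant fraction of every layer may be retrained. In zero-sum games, such an equilibrium is reached by no-regret self-play with a price on width.

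## 1 INTRODUCTION

Generative adversarial networks, self-play agents and learned bidders are all trained as games in which each player owns one neural network. Training is considered finished when no player can improve its network against the others. Game theory does not promise that such a state exists, since Nash's theorem needs mixed strategies and the payoffs are not concave in the weights.

Gidel et al. (2021) asked what it should mean to solve such a game. They considered zero-sum payoffs $\varphi$ that are bilinear in the functions or distributions represented by the networks. They found a single pair $(\theta_1,\theta_2)$ with $P$ parameters such that
$$\max_{\theta_1'\ \text{small}}\varphi(\theta_1',\theta_2)\ \le\ \min_{\theta_2'\ \text{small}}\varphi(\theta_1,\theta_2')+\epsilon, \tag{1}$$
where a small network has roughly $\epsilon\sqrt P$ parameters.

In (1), a player who deviates must discard its network and start again with a much smaller one. A real player keeps what it has learned and fine-tunes it. An agent can beat every small network and still blunder on an easily recognized family of positions. A few neurons would repair the blunder, but (1) does not see this, because the repaired network is large. So we ask: *can every game be played by networks that their owners have no reason to fine-tune?*

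Our main result, Theorem 1, gives a positive answer when fine-tuning means retraining a sub-network of the player's choice. It improves on (1) in three ways.

1. The deviations are centred at the network being played, so the conclusion is a Nash condition. They can have any magnitude, and the guarantee against small networks is retained.
2. The game can have any number of players and arbitrary bounded payoffs.
3. The networks can be deterministic functions of information that includes a short public seed. The equilibrium therefore does not depend on a mixed strategy hidden in a private latent variable.

The size of the retrained sub-network still grows as $\sqrt P$, and Theorem 2 shows that no larger exponent is possible. Proofs are in the appendix.

## 2 RELATED WORK

**Equilibria of single networks.** The closest results are those of Gidel et al. (2021) and, for GANs with added selector units, Arora et al. (2017). Both sample a mixed equilibrium and pack the samples into one network. We use this outline too. Its sampling step goes back to Althöfer (1994) and Lipton and Young (1994), and was extended to general games by Lipton et al. (2003) and Babichenko et al. (2017). Barnett (2018) lists pure equilibria of networks in non-zero-sum games as an open problem. Patel and Vlatakis-Gkaragkounis (2025) prove convergence to equilibrium for overparametrized two-layer networks under hidden convexity, which we do not assume.

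**Local solution concepts.** Exact local equilibria can fail to exist (Jin et al., 2020; Farnia and Ozdaglar, 2020). General existence results concern stationary points or balls that shrink with $\epsilon$ (Daskalakis et al., 2021; see also arXiv:2612.42792), or distributions over parameters (Cai et al., 2024). Our equilibrium is a single parameter profile, and its neighbourhoods are unbounded.

**Costly complexity.** Charging players for complex strategies is a classical idea (Rubinstein, 1986; Halpern and Pass, 2015). Ben-Sasson et al. (2006) observed that zero-sum games remain solvable under such charges. For a single learner, Błasiok et al. (2024) use a size penalty to ensure that no small added network reduces the loss. We borrow this device for the proof. Our theorem concerns the original payoffs, with no charge.

**Tamper-resistant circuits.** Ishai et al. (2006) design Boolean circuits that keep secrets when wires are tampered with. Proposition 2 has a similar purpose for ReLU networks. Its mechanism is different, since it must withstand real weights of any magnitude without adding a layer.

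## 3 MOTIVATION: EQUILIBRIA UNDER FINE-TUNING

There are $N$ players. Player $i$ has a set of observations $\mathcal X_i\subset\mathbb R^d$, a set of actions $A_i$, and a *readout* $\rho_i:\mathbb R^k\to A_i$. A *policy* is a map $\pi_i:\mathcal X_i\to A_i$. A *game* assigns payoffs $u_i(\pi_1,\dots,\pi_N)\in[0,1]$ to every profile of policies. We extend $u_i$ to independent random policies by taking expectations.

Each player picks a fully connected network with $L\ge2$ hidden layers of width $m$,
$$f_\theta(x,z)=b_{L+1}+W_{L+1}\,\sigma\big(b_L+\cdots+W_2\,\sigma(b_1+W_1(x,z))\big),\qquad \sigma(a)=\max(0,a).$$
The *seed* $z$ is uniform on $\{0,1\}^\ell$ and is drawn once per play. At seed $z$ the network plays $\pi_{\theta,z}=\rho_i\circ f_\theta(\cdot,z)$, and the payoff of the parameters is
$$\varphi_i(\theta_1,\dots,\theta_N)=\mathbb E\,u_i(\pi_{\theta_1,z_1},\dots,\pi_{\theta_N,z_N}).$$
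Seeds are *private* if $z_1,\dots,z_N$ are independent and *public* if they are all equal. Some seed is necessary, as matching pennies shows.

A common way to fine-tune is to update a chosen part of the weights and freeze the rest (Guo et al., 2021). We let the player choose both the part and its new values, with full knowledge of the other networks.

**Definition 1 (Retraining).** Select at most $w$ neurons in each hidden layer, together with all inputs and outputs. A *$w$-retraining* of $\theta$ replaces, by arbitrary real numbers, the biases of the selected units and the weights that join two selected units.

**Definition 2 (Equilibrium).** A profile $(\theta_1,\dots,\theta_N)$ is a *$(w,\epsilon)$-equilibrium* if $\varphi_i(\theta_i',\theta_{-i})\le\varphi_i(\theta_i,\theta_{-i})+\epsilon$ for every player $i$ and every $w$-retraining $\theta_i'$ of $\theta_i$.

Apart from weights on the seed, the number of parameters that a retraining may change is, up to a constant factor,
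$$p:=w(wL+d+k).$$
Retrainings include every change to $w/2$ parameters anywhere in the network. If there are unused neurons, they also include adding any network of width $w$ to the output. The definition cannot be met merely by making the network insensitive: with a sign readout, large new weights override whatever the frozen weights compute (Lemma 2).

## 4 AN ASSUMPTION: FINITE PRECISION

We assume nothing about the payoffs beyond boundedness. Our only requirement is that observations and actions be digital.

**Assumption 1.** For some $n\ge1$ and every $i$, we have $|\mathcal X_i|\le2^n$, and $\rho_i(y)$ depends only on the signs of at most $2^n$ fixed affine functions of $y$.

Signs, argmax and coordinatewise rounding are all readouts of this kind. We may thus take $A_i$ to be finite. Weights remain arbitrary real numbers.

**Example 1 (Sequential games).** In poker or StarCraft II, an observation is the history seen so far, and $u_i$ is the expected return over the chance moves. Here $n$ is the length of a history in bits.

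**Example 2 (GANs).** The generator observes a label and outputs a rounded image, with its seed as the latent variable. The discriminator observes an image and a label and outputs a rounded, bounded score. The non-saturating loss, which is not zero-sum, is allowed.

**Example 3 (One-shot games).** A game is *one-shot* if
$$u_i(\pi)=\mathbb E_{x\sim\nu}\,v_i\big(x,\pi_1(x_1),\dots,\pi_N(x_N)\big)$$
for some $v_i$ with values in $[0,1]$ and some joint law $\nu$ of the observations. Sealed-bid auctions with correlated values are one-shot. So is Colonel Blotto with privately observed battlefield values.

## 5 A NASH THEOREM

**Theorem 1 (Informal).** *Every game satisfying Assumption 1 has a $(w,\epsilon)$-equilibrium in which each network has about $p^2$ nonzero parameters.*

The proof has three steps.

1. In §5.1 we put a price on width. This yields a mixed equilibrium in which no component benefits much from additional neurons.
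2. In §5.2 we pack many components into one network, in such a way that retraining can only add a few neurons to the component in play.
3. In §5.3 we show that polynomially many sampled components suffice.

Throughout, $w\ge1$, $\epsilon\in(0,1)$, and
$$s:=3wL+1,\qquad \lambda:=\frac{\epsilon}{2s},\qquad S:=\lfloor1/\lambda\rfloor,\qquad T:=2^\ell .$$
The notation $\tilde O$ hides powers of $\log(2pnN/\epsilon)$.

### 5.1 A Mixed Equilibrium with a Price on Width

A *ramp network* has no seed, has $L$ hidden layers with activation $r(a)=\sigma(a)-\sigma(a-1)$, and has an affine output. A ramp network of width $0$ is a constant. The *cost* $c_i(\pi)$ of a policy is the least width of a ramp network $B$ with $\rho_i\circ B=\pi$ on $\mathcal X_i$, and is infinite if there is none.

The *priced game* has the finite strategy sets $\Pi_i=\{\pi:c_i(\pi)\le S\}$ and the payoffs
$$U_i(\pi)=u_i(\pi)-\lambda c_i(\pi_i).$$

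**Proposition 1.** *There are distributions $\mu_i$ on $\Pi_i$ such that, for every $\pi$ in the support of $\mu_i$ and every policy $\pi'$,*
$$c_i(\pi')\le c_i(\pi)+s\quad\Longrightarrow\quad u_i(\pi',\mu_{-i})\le u_i(\pi,\mu_{-i})+\epsilon/2 .$$

A hard cap on width would not give this conclusion, because the first neuron above the cap could decide the game. Under a price, the players may randomize over how much capacity they use.

### 5.2 A Mixture That Retraining Cannot Unlock

The usual packings of a mixture are easy to subvert. If a component is switched off by one gate, then changing that gate switches it on, and a retraining can combine many dormant components. Giving every dormant neuron a large negative bias also fails, because a retrained neuron upstream can emit a still larger value.

We use cancellation instead. For $e\in\{0,1\}$,
$$\sigma(a)-\sigma(a-e)=e\cdot r(a)\qquad\text{for all }a\in\mathbb R. \tag{2}$$
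A unit gated in this way is silent when $e=0$, whatever it receives.

**Proposition 2.** *Let $\mathcal X\subset\mathbb R^d$ be finite. For $t\in\{0,1\}^\ell$, let $B_t$ be a ramp network of width $c_t\le S$. For every $m\ge3(S+1)T$ there is a ReLU network $\theta$ of width $m$, with $O(TS(SL+d+k+\ell))$ nonzero parameters, such that for every seed $t$:*

1. *$f_\theta(\cdot,t)=B_t$ on $\mathcal X$;*
2. *for every $w$-retraining $\theta'$ of $\theta$, the function $f_{\theta'}(\cdot,t)$ agrees on $\mathcal X$ with a ramp network of width at most $c_t+s$.*

We call $\theta$ the *assembly* of the $B_t$. It has the same depth as its components. To assemble policies, we use one fixed ramp network of least width for each policy.

### 5.3 Sampling the Components

Draw $\pi_{i,t}\sim\mu_i$ independently for all players $i$ and seeds $t$. Let $\theta_i$ be the assembly of $(\pi_{i,t})_t$, in any width $m\ge m_0:=3(S+1)T+w$. Call $\theta'$ a *deviation* of player $i$ if it is a $w$-retraining either of $\theta_i$ or of the zero network. The second case covers all networks of width $w$.

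**Proposition 3.** *There is a power of two $T=\tilde O(pLn/\epsilon^2)$ such that, with positive probability, every deviation $\theta'$ of every player $i$ satisfies*
$$\Big|\varphi_i(\theta',\theta_{-i})-\frac1T\sum_t u_i(\pi_{\theta',t},\mu_{-i})\Big|\le\frac\epsilon4, \tag{3}$$
*both for private and for public seeds. For a one-shot game with private seeds and $|A_i|\le A$, it suffices that $T>8\epsilon^{-2}\ln(2NA)$.*

When the seed is public, the opponents' moves are determined by information that the deviator sees. However, a retraining has too few parameters to store how those moves depend on the seed.

### 5.4 A Nash Theorem for Games Played with Neural Nets

**Theorem 1.** *Consider any $N$-player game that satisfies Assumption 1. Let $L\ge2$, $w\ge1$ and $\epsilon\in(0,1)$.*

1. *[All games] There are $T=\tilde O(pLn/\epsilon^2)$ and $m_0=\tilde O(wpL^2n/\epsilon^3)$ such that, at every width $m\ge m_0$, some profile is a $(w,\epsilon)$-equilibrium both for private and for public seeds. The number of nonzero parameters of each of its networks is*
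$$P=\tilde O\big(p^2L^3n/\epsilon^4\big).$$
2. *[One-shot games] If the game is one-shot, $|A_i|\le A$, and seeds are private, then a $(w,\epsilon)$-equilibrium exists at every width*
$$m\ge C\,wL\,\epsilon^{-3}\ln(2NA),$$
*where $C$ is an absolute constant.*

*In both cases, no player gains more than $\epsilon$ by switching to a network of width $w$.*

For zero-sum games, the last sentence gives (1) with error $2\epsilon$. The stronger guarantee thus keeps the exponent of Gidel et al. (2021), at the cost of a further factor polynomial in $L$, $n$ and $1/\epsilon$. As in their concatenation of networks, zero weights are not counted.

In the second case, the fraction $w/m$ of each layer that may be retrained depends neither on the width nor on the dimension of the observations.

### 5.5 The Square Root Is Optimal

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $L\ge2$ and $w\ge C$, there is a two-player game with $u_1+u_2=1$, $d=n=O(\log w)$ and $k=1$ in which every $(w,\frac1{24})$-equilibrium contains a network with at least*
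$$\frac{w^4}{CL\log(wL)}$$
*nonzero parameters. This holds at every width $m\ge w$, for private or public seeds of any length.*

In this game $p=\Theta(w^2L)$. At every fixed depth, Theorems 1 and 2 therefore match up to logarithmic factors: **$P$ nonzero parameters buy stability against retraining $\tilde\Theta(\sqrt P)$ parameters in every game, and in general no more.**

The same games rule out an analogue of Theorem 1 for low-rank adaptation (Hu et al., 2022), and hence for unrestricted deviations.

**Corollary 1.** *Fix $L\ge2$. For every large $m$ there is a two-player game with $u_1+u_2=1$ and $n=O(\log m)$ that has the following property. From every profile of width $m$ with $\ell\le m$, some player gains more than $\frac1{24}$ by changing its biases and adding a matrix of rank $O(\log m)$ to each weight matrix.*

## 6 APPLICATION: SELF-PLAY WITH A PRICE ON WIDTH

Proposition 1 uses a fixed-point theorem. In zero-sum games it can be replaced by learning. In round $t=1,\dots,T$, each player picks a policy $\pi_{i,t}\in\Pi_i$ and receives the priced payoff $U_i$. Its *average regret* is
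$$\max_{\pi\in\Pi_i}\frac1T\sum_t\big(U_i(\pi,\pi_{-i,t})-U_i(\pi_{i,t},\pi_{-i,t})\big).$$
At the end, each player assembles its $T$ policies into one network.

**Proposition 4.** *Suppose that $N=2$, $u_1+u_2=1$, and both average regrets are at most $\epsilon/4$. Then the two assemblies form a $(w,\epsilon)$-equilibrium for private seeds.*

Sampling from exponential weights gives average regret $O(\sqrt{\log(|\Pi_i|/\delta)/T})$ with probability $1-\delta$ (Cesa-Bianchi and Lugosi, 2006, §4.2). A ramp network of width $S$ is a ReLU network of width $2S$, so Lemma 1 gives $\log|\Pi_i|=\tilde O(pL^3n/\epsilon^2)$. Hence $\tilde O(pL^3n/\epsilon^4)$ rounds suffice with probability $0.99$. This bounds the number of rounds only; sampling a policy may be computationally hard.

## 7 DISCUSSION

Limited capacity can be understood as a bound on how much a player can *change*. With this reading, single networks have an approximate equilibrium in every finite-precision game, just as mixed strategies have one in every finite game. Two facts are responsible. Once width has a price, a little extra width is worth little. And a ReLU network can hold many dormant components in such a way that retraining a few neurons recovers only a few neurons' worth of them.

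Several questions remain open. Our networks are constructed, and we do not claim that gradient descent finds them. Theorem 2 settles the exponent of $p$ in the number of nonzero parameters, but not the optimal width or the dependence on $L$, $n$ and $\epsilon$. Finally, one-shot games tolerate the retraining of a constant fraction of the neurons, while the games of Theorem 2 do not. It would be useful to know where games such as Go and poker lie between these two cases.

# Supplementary Materials

## A Proof of Results from Section 5

### A.1 Proof of Proposition 1

The priced game is finite, so it has a mixed Nash equilibrium $\mu$ (Nash, 1951). Every $\pi$ in the support of $\mu_i$ maximizes $U_i(\cdot,\mu_{-i})$ over $\Pi_i$.

A policy of finite cost greater than $S$ has $\lambda c_i>1$, so its priced payoff is negative. A policy of cost $0$ has nonnegative priced payoff. Hence, against any opponents,
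$$\max_{\pi'\in\Pi_i}U_i(\pi',\cdot)=\max_{c_i(\pi')<\infty}U_i(\pi',\cdot). \tag{4}$$
If $c_i(\pi')\le c_i(\pi)+s$, it follows that
$$u_i(\pi',\mu_{-i})-u_i(\pi,\mu_{-i})\le\lambda\big(c_i(\pi')-c_i(\pi)\big)\le\lambda s=\epsilon/2.\qquad\blacksquare$$

### A.2 Proof of Proposition 2

**Construction.** Add one neuron to each hidden layer of $B_t$. Give the new neuron in layer $L$ the constant pre-activation $1$, and let its outgoing weights replace the output bias. Now $B_t$ has width $c_t+1$ and no output bias. Write $W^t_j,b^t_j$ for its parameters. Let $K>0$ exceed every first-layer pre-activation of every $B_t$ on $\mathcal X$. For fixed $t$, the Hamming distance $\|z-t\|_1$ is an affine function of $z\in\{0,1\}^\ell$.

For each $t$ and each $v\in\{1,\dots,c_t+1\}$, create a *column* $(t,v)$. It has three neurons $e_{j,v},h^+_{j,v},h^-_{j,v}$ in every hidden layer $j$, where we suppress $t$ from the notation. In the first layer, with $a_{1,v}=(b^t_1+W^t_1x)_v-K\|z-t\|_1$, set
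$$e_{1,v}=\sigma(1-\|z-t\|_1),\qquad h^+_{1,v}=\sigma(a_{1,v}),\qquad h^-_{1,v}=\sigma(a_{1,v}-1).$$
For $j\ge2$, with $a_{j,v}=\big(b^t_j+W^t_j(h^+_{j-1}-h^-_{j-1})\big)_v$, set
$$e_{j,v}=\sigma(e_{j-1,v}),\qquad h^+_{j,v}=\sigma(a_{j,v}),\qquad h^-_{j,v}=\sigma(a_{j,v}-e_{j-1,v}).$$
The output is the sum over $t$ of $W^t_{L+1}(h^+_L-h^-_L)$. All remaining neurons are *spare*, and all remaining parameters are zero.

There are at most $(S+1)T$ columns, and each accounts for $O(SL+d+k+\ell)$ nonzero parameters. This gives the stated size.

**Behaviour of a column.** Fix a retraining $\theta'$, a seed $z$ and an observation $x\in\mathcal X$. Call a column *touched* if it contains a selected neuron. In an untouched column $(t,v)$, all biases and all incoming and outgoing weights are unchanged. This has three consequences.

(a) We have $e_{j,v}=\mathbf 1\{z=t\}$ for all $j$, because these neurons read only the seed and one another.

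(b) For all $j$, we have $h^+_{j,v}-h^-_{j,v}=\mathbf 1\{z=t\}\,r(a_{j,v})$. For $j=1$ this follows from the choice of $K$. For $j\ge2$ it is (2), which holds whatever values the other columns take.

(c) Neurons outside the column, and the output, depend on the column only through the differences $h^+_{j,v}-h^-_{j,v}$.

**Claim 1.** When no neuron is selected, (b) and induction on $j$ show that the columns $(z,v)$ compute $B_z$ and that all others contribute zero.

**Claim 2.** Keep $z$ fixed and absorb it into the first-layer biases. By (b) and (c), the following operations preserve the output on $\mathcal X$:

- deleting every untouched column $(t,v)$ with $t\ne z$;
- replacing every untouched column $(z,v)$ by one ramp neuron per layer;
- deleting every unselected spare neuron, whose outgoing weights are still zero.

Each layer now contains at most $c_z+1$ ramp neurons, together with the ReLU neurons of touched columns and the selected spare neurons. At most $wL$ hidden neurons were selected in total, so each layer contains at most $3wL$ ReLU neurons.

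Since $\mathcal X$ is finite, their pre-activations are bounded above by some $K'>0$. On that range $\sigma(a)=K'r(a/K')$, so each of them can be replaced by a ramp neuron. The resulting ramp network has width at most $c_z+1+3wL=c_z+s$. $\blacksquare$

### A.3 Proof of Proposition 3

We need a standard counting bound, proved by the method of Bartlett et al. (1998).

**Lemma 1.** *Fix a ReLU network with $L$ hidden layers of width $m$, a list of $Q$ inputs, and $H$ affine functions of the output. Let $\tau\ge1$ specified parameters range over $\mathbb R$, with the others fixed. Then the vector of the $QH$ signs of these functions takes at most*
$$\big(8e(L+1)Q(m+H)\big)^{\tau(L+1)}$$
*values.*

*Proof.* By Warren's theorem, in the form given by Goldberg and Jerrum (1995), $J\ge\tau$ real polynomials of degree at most $D$ in $\tau$ variables have at most $(8eDJ/\tau)^\tau$ sign vectors in $\{-,0,+\}^J$. Repeating each polynomial $\tau$ times gives the bound $(8eDJ)^\tau$ for every $J\ge1$.

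Fix the signs of all pre-activations below layer $j$, on all $Q$ inputs. On the corresponding set of parameters, the $Qm$ pre-activations of layer $j$ are polynomials of degree at most $j$. Once all hidden signs are fixed, the $QH$ tested values are polynomials of degree at most $L+1$. Multiplying the $L+1$ bounds proves the lemma. $\blacksquare$

**Counting deviations.** Fix a player $i$ and condition on its own draws. These determine $\theta_i$ and are independent of the other players' draws. Let $\mathcal C_i$ be the set of tables $(\pi_{\theta',t})_t$ obtained from deviations $\theta'$.

Spare neurons are interchangeable, as are all hidden neurons in a layer of the zero network. Thus $\mathcal C_i$ is the same for every $m\ge m_0$, and we may take $m=m_0$. We may also assume that exactly $w$ neurons are selected in each layer. There are then at most $m_0^{wL}$ selections, and each frees at most $2p+w\ell$ parameters. Lemma 1, with $Q\le2^nT$ and $H\le2^n$, gives
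$$\ln|\mathcal C_i|\le\Gamma:=C_1(p+w\ell)L\big(n+\ln(m_0L)\big) \tag{5}$$
for an absolute constant $C_1$.

**Concentration.** Fix a table $(\pi'_t)_t\in\mathcal C_i$. For shifts $\alpha=(\alpha_j)_{j\ne i}$ in $\{0,1\}^\ell$, let
$$Y_\alpha=\frac1T\sum_t u_i\big(\pi'_t,(\pi_{j,t\oplus\alpha_j})_{j\ne i}\big).$$
Different values of $t$ use different draws. So $Y_\alpha$ is an average of $T$ independent variables in $[0,1]$, with mean $\bar Y=\frac1T\sum_tu_i(\pi'_t,\mu_{-i})$. Hoeffding's lemma gives
$$\mathbb E\,e^{\beta(Y_\alpha-\bar Y)}\le e^{\beta^2/(8T)}\qquad(\beta\in\mathbb R). \tag{6}$$

For public seeds, the payoff of the table is $Y_0$. For private seeds, it is the average of $Y_\alpha$ over all $\alpha$, which also satisfies (6) by Jensen's inequality. (This is Hoeffding's (1963) argument for U-statistics.) In either case, the payoff differs from $\bar Y$ by more than $\epsilon/4$ with probability at most $2e^{-T\epsilon^2/8}$.

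Take a union bound over $\mathcal C_i$ and the two kinds of seed, remove the conditioning, and sum over the players. Then (3) fails with probability at most $4Ne^{\Gamma-T\epsilon^2/8}$. Since $\ell=\log_2T$ and $m_0=O(wLT/\epsilon)$, this is less than $1$ for some power of two $T=\tilde O(pLn/\epsilon^2)$.

**One-shot games.** Let $q_i(x_i,a)$ be the expected payoff of action $a$, conditional on the observation $x_i$, against $\mu_{-i}$. Let $\hat q_i(x_i,a)$ be the same quantity against $\theta_{-i}$ with private seeds. For every $\theta'$, the left side of (3) is at most
$$Z_i:=\mathbb E_{x_i}\max_{a\in A_i}|\hat q_i(x_i,a)-q_i(x_i,a)|.$$
The shift argument shows that each difference $\hat q_i(x_i,a)-q_i(x_i,a)$ satisfies the bound (6). For $\beta>0$, apply Jensen's inequality to the expectation over $x_i$ and bound the maximum by a sum. This gives $\mathbb E e^{\beta Z_i}\le2Ae^{\beta^2/(8T)}$, and so
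$$\mathbb P(Z_i>\epsilon/4)\le2Ae^{-T\epsilon^2/8}.$$
A union bound over the players finishes the proof. $\blacksquare$

### A.4 Proof of Theorem 1

Take $\mu$ from Proposition 1, and fix draws for which (3) holds. Let $\theta'$ be a deviation of player $i$. We claim that
$$c_i(\pi_{\theta',t})\le c_i(\pi_{i,t})+s\qquad\text{for every }t.$$
For a retraining of $\theta_i$ this is Proposition 2, because the components have least width. For a retraining of the zero network, the identity $\sigma(a)=K'r(a/K')$ gives $c_i(\pi_{\theta',t})\le w\le s$.

Now apply (3) to $\theta'$, then Proposition 1 at every seed, and then (3) to $\theta_i$, which is a retraining of itself:
$$\varphi_i(\theta',\theta_{-i})\le\frac1T\sum_tu_i(\pi_{\theta',t},\mu_{-i})+\frac\epsilon4\le\frac1T\sum_tu_i(\pi_{i,t},\mu_{-i})+\frac{3\epsilon}4\le\varphi_i(\theta_i,\theta_{-i})+\epsilon .$$

It remains to bound the sizes. We have $S=O(wL/\epsilon)$ and $m_0=O(ST)$. The two choices of $T$ in Proposition 3 give the two width bounds. Finally, $S(SL+d+k)=O(pL^2/\epsilon^2)$, so in the first case Proposition 2 gives $P=\tilde O(p^2L^3n/\epsilon^4)$. $\blacksquare$

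### A.5 Proof of Theorem 2 and Corollary 1

Let $q$ be a power of two and let $n=d=\log_2(2q)$. Both players have observation set $\{0,1\}^n$, a scalar output, and the readout $\rho(y)=\mathbf 1\{y>0\}$.

**Lemma 2.** *Write $2q=q_1q_2$ with $q_1,q_2$ powers of two and $q_1+q_2\le m$. For every network $\theta$ and every policy $\pi:\{0,1\}^n\to\{0,1\}$, some $(q_1+q_2)$-retraining of $\theta$ plays $\pi$ at every seed. It changes each weight matrix by a matrix of rank at most $\max(n,q_2)$.*

*Proof.* Split $x=(x',x'')$ into $\log_2q_1$ and $\log_2q_2$ bits. Define a network $\theta^\pi$ whose first two layers are
$$\alpha_a=\sigma(1-\|x'-a\|_1),\qquad\beta_b=\sigma(1-\|x''-b\|_1),\qquad\gamma_b=\sigma\Big(\sum_a\pi(a,b)\alpha_a+\beta_b-1\Big),$$
where $a$ and $b$ range over the values of $x'$ and $x''$. Then $\sum_b\gamma_b=\pi(x)$. Pass this sum through one neuron in each remaining hidden layer, and output $\pi(x)-\frac12$. This network uses at most $q_1+q_2$ neurons per layer, and its weight matrices have ranks at most $n,q_2,1,\dots,1$.

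Let $\theta'$ have weights $W_j+\Lambda W_j^\pi$ and biases $b_j+\Lambda^jb_j^\pi$. By homogeneity of $\sigma$, the function $\Lambda^{-(L+1)}f_{\theta'}$ is computed by the network with weights $W_j^\pi+W_j/\Lambda$ and biases $b_j^\pi+b_j/\Lambda^j$. As $\Lambda\to\infty$, it tends to $\pi(x)-\frac12$ on each of the finitely many inputs $(x,z)$. So $\theta'$ plays $\pi$ when $\Lambda$ is large. $\blacksquare$

**The game.** Fix a matrix $M\in\{0,1\}^{q\times q}$ with rows $M_a$. The first player's policy spells a *name* $a\in\{1,\dots,q\}$ on $\log_2q$ designated observations, and a vector $y\in\{0,1\}^q$ on $q$ others. The second player's policy spells a set $G\subset\{1,\dots,q\}$ on $q$ designated observations. Put
$$u=\mathbf 1\{y=M_a\}-\mathbf 1\{a\in G\}+|G|/q,\qquad u_1=\frac{1+u}{3},\qquad u_2=1-u_1 .$$
Thus the first player must keep its name unpredictable and recite the corresponding row.

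**Lemma 3.** *There is an absolute constant $C_2$ such that, for every $L\ge2$ and every power of two $q\ge C_2$, some $M$ has the following property. If neither player gains more than $\frac1{24}$ by switching to a fixed policy, then the first network has more than $q^2/(C_2L\log(qL))$ nonzero parameters.*

*Proof.* Consider such a profile, with either kind of seed. Some name $a$ has $\mathbb P(a\in G)\le\mathbb E|G|/q$. By always playing $(a,M_a)$, the first player would obtain $\mathbb Eu\ge1$. So the profile has $\mathbb Eu\ge\frac78$.

The second player's condition then gives $\mathbb Eu\ge\frac34$ against every fixed $G$. Therefore the first network satisfies
$$\mathbb P\big(y=M_a\ \text{and}\ a\notin G\big)\ge\tfrac14\qquad\text{for every }G\text{ with }|G|\le q/2. \tag{7}$$
In particular, it is not the zero network.

Let $P=\lfloor q^2/(C_2L\log(qL))\rfloor$, and suppose for contradiction that for every $M$ some network with at most $P$ nonzero parameters satisfies (7). Then $P\ge1$. Delete the hidden neurons and seed bits that have no nonzero outgoing weight, and pad with unused ones. We may thus assume that all these networks have width $P$ and seed length $P$.

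Run the network for $M$ on independent seeds, and collect the names that appear together with their correct row. By (7), until $q/2$ names have been collected, each run adds a new one with probability at least $\frac14$. The expected number of runs needed is at most $2q$. By Markov's inequality, $4q$ runs collect $q/2$ names with probability at least $\frac12$. Averaging over $M$, one fixed list of $4q$ seeds does so for at least half of all matrices.

Each of these matrices is determined by three pieces of data:

- the $4q$ policies that its network plays on the list;
- a subset of the runs that exhibits $q/2$ distinct correct rows;
- the other $q/2$ rows.

We count the possible lists of policies. The nonzero parameters can be placed in at most $\big((L+1)P(P+n+1)\big)^P$ ways. For each placement, apply Lemma 1 with $\tau=m=P$, $Q=8q^2$ and $H=1$. Since $P\le q^2$, there are at most $2^{C_3PL\log(qL)}$ lists, for an absolute constant $C_3$. Hence
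$$q^2-1\ \le\ C_3PL\log(qL)+4q+\frac{q^2}{2}\ \le\ \frac{C_3}{C_2}q^2+4q+\frac{q^2}2 .$$
This is false when $C_2\ge\max(4C_3,32)$. $\blacksquare$

**Proof of Theorem 2.** Let $q$ be the largest power of two with $16q\le w^2$, so that $q>w^2/32$. Take $M$ from Lemma 3. Write $2q=q_1q_2$ with powers of two $q_1,q_2\le2\sqrt q$, so that $q_1+q_2\le w$. By Lemma 2, either player can reach any fixed policy by a $w$-retraining. So Lemma 3 applies to every $(w,\frac1{24})$-equilibrium and gives the stated bound. $\blacksquare$

**Proof of Corollary 1.** Let $q$ be a power of two between $m\log m$ and $2m\log m$, and take $M$ from Lemma 3. A network of width $m$ with $\ell\le m$ has $O(m^2L)$ parameters. For fixed $L$ and large $m$, this is less than $q^2/(C_2L\log(qL))$. By Lemma 3, some player therefore gains more than $\frac1{24}$ by switching to a fixed policy.

Apply Lemma 2 with $m/4<q_1\le m/2$ and $q_2=2q/q_1=O(\log m)$. It realizes this switch by changing biases and adding matrices of rank at most $\max(n,q_2)=O(\log m)$. $\blacksquare$

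## B Proof of Proposition 4

We adapt the argument of Freund and Schapire (1999). Let $\hat\mu_i$ be the empirical distribution of $\pi_{i,1},\dots,\pi_{i,T}$, and let $\bar c_i$ be their average cost.

The sum $U_1+U_2=1-\lambda c_1-\lambda c_2$ contains no term that depends on both players. Its average over the rounds therefore equals its value at $\hat\mu=(\hat\mu_1,\hat\mu_2)$. Adding the two regret bounds gives
$$\sum_{i=1}^2\Big(\max_{\pi\in\Pi_i}U_i(\pi,\hat\mu_{-i})-U_i(\hat\mu)\Big)\le\frac\epsilon2 .$$
Both terms are nonnegative, so each is at most $\epsilon/2$. By (4), the maximum may be taken over all policies of finite cost.

Identify rounds with seeds, and let $\theta'$ be a $w$-retraining of the assembly $\theta_i$. By Proposition 2, the policies $\pi_{\theta',t}$ have average cost at most $\bar c_i+s$. With private seeds, it follows that
$$\varphi_i(\theta',\theta_{-i})=\frac1T\sum_tu_i(\pi_{\theta',t},\hat\mu_{-i})\le U_i(\hat\mu)+\frac\epsilon2+\lambda(\bar c_i+s)=u_i(\hat\mu)+\epsilon=\varphi_i(\theta_i,\theta_{-i})+\epsilon .\qquad\blacksquare$$
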